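# A short proof of Temlyakov's theorem on universal estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns a theorem of Temlyakov on the regression problem. The theorem says that a penalized least squares estimator, built from $n$-term combinations of a given system, adapts to the unknown approximation order of the regression function with exponential confidence. We give a complete proof that uses no concentration inequality, no uniform deviation bound and no volume estimate. The exponential of the error is bounded, sample by sample, by one finite sum whose mean is at most one. The constants are explicit, and the conclusion is slightly stronger than the original one. The same argument covers the greedy version of the estimator.

## 1. Introduction. Notation. Earlier results

An estimator is called universal for a family of function classes if it is nearly optimal on each of them without being told which one contains the regression function. Temlyakov [T1] constructed such an estimator for classes defined by restricted $n$-term approximation. His main result is Theorem 3.1 of [T1], and Theorem 3.2 there is its special case for kernels. Our aim is to prove these theorems from first principles.

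We first fix notation. Let $X\subset\mathbb R^d$ be compact, and let $\rho$ be a Borel probability measure on $X\times\mathbb R$ under which $y$ is bounded. Its marginal on $X$ is $\rho_X$, and $f_\rho(x)$ is the conditional mean of $y$ given $x$. All functions on $X$ are Borel. We write $\|\cdot\|$ for the norm of $L_2(\rho_X)$ and $\|\cdot\|_\infty$ for the supremum norm on $X$. Since $y-f_\rho(x)$ is orthogonal to functions of $x$,

$$\int (f(x)-y)^2\,d\rho=\|f-f_\rho\|^2+\int (f_\rho(x)-y)^2\,d\rho. \tag{1.1}$$

The sample $\mathbf z=((x_1,y_1),\dots,(x_m,y_m))$ has law $\rho^m$, and $\mathbf E$ denotes expectation under this law. The empirical error of $f$ is

$$\mathcal E_{\mathbf z}(f):=\frac1m\sum_{i=1}^m (f(x_i)-y_i)^2.$$

The proof in [T1] verifies the hypotheses of a general theorem from [T2], quoted in [T1] as Theorem 1.3. All the probabilistic work is inside that theorem. We do not use it; in fact our argument reproves it (Remark 3.1).

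The closest earlier method, and the shortest route to the theorem that we know in the literature, is Barron's complexity regularization [B1], [B2]. From it we take the second moment bound for the squared loss, the use of a grid of parameters, and the idea that the penalty pays for the number of grid points. Bounding a data-dependent exponential by a sum or an integral over all candidates is a device from minimum description length theory; see Barron and Cover [BC] and Zhang [Z, Lemma 2.1]. Differences of the losses of two hypotheses are treated by Bernstein's inequality in [Ma, §8.5] and [Me, §5], and by exponential moments in [A] and [JRT]. The ingredients are therefore classical. Our contribution is a way of combining them in which the usual deviation estimates are not needed.

Section 2 contains the only lemma, and Section 3 proves the theorem. Section 4, which the main proof does not need, treats the greedy estimator. A comparison with the earlier proofs is given in Section 5.

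## 2. An inequality for two hypotheses

Let $M>0$, and let $\mathcal H$ be a set of functions such that, outside one $\rho$-null set which we discard,

$$|f(x)-y|\le M\quad\text{for all } f\in\mathcal H. \tag{2.1}$$

Taking conditional means, we also get $|f-f_\rho|\le M$ almost everywhere. Fix $h\in\mathcal H$, put $\lambda:=1/(32M^2)$, and attach to each $f\in\mathcal H$ the random variable

$$W(f):=\exp\Big(\lambda m\big[\,\|f-f_\rho\|^2-3\|h-f_\rho\|^2+2\mathcal E_{\mathbf z}(h)-2\mathcal E_{\mathbf z}(f)\,\big]\Big).$$

It is large when $f$ fits the data as well as $h$ although it is much farther from $f_\rho$.

**Lemma 2.1.** *Let $f,f'\in\mathcal H$. Then*

(a) $\mathbf E\,W(f)\le1$;

(b) $W(f)\le 2W(f')$ *whenever* $\|f-f'\|_\infty\le M/m$.

*Proof.* Both parts use the inequality

$$|u^2-v^2|\le 2M|u-v|,\qquad |u|,|v|\le M. \tag{2.2}$$

(a) Put $U:=\|f-f_\rho\|^2$, $V:=\|h-f_\rho\|^2$ and $\xi:=(h(x)-y)^2-(f(x)-y)^2$. By (1.1) and (2.2),

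$$\int\xi\,d\rho=V-U,\qquad \int\xi^2\,d\rho\le4M^2\|f-h\|^2\le 8M^2(U+V).$$

We have $|2\lambda\xi|\le1/16$, and $e^t\le1+t+t^2$ for $|t|\le1$. Hence

$$\int e^{2\lambda\xi}\,d\rho\le 1+2\lambda(V-U)+\lambda(U+V)\le e^{\lambda(3V-U)}. \tag{2.3}$$

Since $W(f)$ is a product of $m$ independent copies of $e^{\lambda(U-3V)+2\lambda\xi}$, this proves (a).

(b) By (2.2), passing from $f$ to $f'$ changes each of $\|f-f_\rho\|^2$ and $\mathcal E_{\mathbf z}(f)$ by at most $2M^2/m$. So $\ln W$ changes by at most $6\lambda M^2=3/16<\ln2$. $\square$

## 3. The universal estimator

Let $\mathcal S$ be a system of functions on $X$. Denote by $e_n(\mathcal S)$ the infimum of the radii for which $n$ uniform balls with centers in $\mathcal S$ cover $\mathcal S$. The assumptions of [T1] are that, for some $C_1,C_2,\gamma>0$,

$$\|g\|_\infty\le C_1\quad(g\in\mathcal S),\qquad e_n(\mathcal S)\le C_2n^{-\gamma}\quad(n\ge1). \tag{3.1}$$

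The class $A^r(\mathcal S,D,b,\rho_X)$ consists of all $f\in L_2(\rho_X)$ such that

$$\inf\Big\{\Big\|f-\sum_{i=1}^nc_ig_i\Big\|:\ g_i\in\mathcal S,\ \sum_{i=1}^n|c_i|\le b\Big\}\le Dn^{-r},\qquad n=1,2,\dots.$$

Given $q>0$, fix sets $\mathcal N_n\subset\mathcal S$ with

$$|\mathcal N_n|\le n^q,\qquad \min_{g'\in\mathcal N_n}\|g-g'\|_\infty\le 2^\gamma C_2n^{-q\gamma}\quad(g\in\mathcal S). \tag{3.2}$$

Since $\lfloor n^q\rfloor>n^q/2$, such sets exist, and the nets used in [T1] are among them. Define the compact sets

$$F_n:=\Big\{\sum_{i=1}^nc_ig_i:\ g_i\in\mathcal N_n,\ \sum_{i=1}^n|c_i|\le b\Big\}. \tag{3.3}$$

In [T1] one has $q\ge1$ and the $g_i$ have distinct indices. This gives the same set, as one sees by collecting repeated terms and adding terms with zero coefficients.

For $A>0$, the pair $(n(\mathbf z),f^A_{\mathbf z})$ is any minimizer of

$$\mathcal E_{\mathbf z}(f)+\frac{An\ln m}{m}\qquad\text{over } 1\le n\le m,\ f\in F_n.$$

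If the minimizer is not chosen measurably, the bounds below hold for outer probability.

**Theorem 3.1.** *Let $\mathcal S$ satisfy (3.1), and let $M_1,D,b,R>0$. Put $M:=M_1+bC_1$ and $q:=R/\gamma$, and take*

$$A\ge A_0:=\max\{1,\ 16M^2(q+4),\ (D+2^\gamma bC_2)^2\}.$$

*Suppose that $|y|\le M_1$ almost surely and that $f_\rho\in A^r(\mathcal S,D,b,\rho_X)$ for some $0<r\le R$. Then for all $m\ge1$ and all $\eta\ge\epsilon:=(\ln m/m)^{r/(1+2r)}$,*

$$\rho^m\{\mathbf z:\|f^A_{\mathbf z}-f_\rho\|\ge4A^{1/2}\eta\}\le2\exp\Big(-\frac{Am\eta^2}{4M^2}\Big). \tag{3.4}$$

Theorem 3.1 of [T1] asserts the bound $Ce^{-c(M)m\eta^2}$ for the same event, in the range $\eta\ge A^{1/2}\epsilon$. It follows because $A\ge1$. In fact $A/(4M^2)\ge16$, so one may take $C=2$ and $c=16$.

*Proof.* The set $\mathcal H:=\bigcup_nF_n$ satisfies (2.1). In particular, the event in (3.4) is empty unless $16A\eta^2\le M^2$. For such $\eta$ and $m\le2$, the right side of (3.4) exceeds $1$. So let $m\ge3$.

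*Choice of $h$.* The number $s:=(m/\ln m)^{1/(1+2r)}$ lies in $[1,m]$. Hence $k:=\lceil s\rceil$ satisfies

$$k\le m,\qquad k^{-r}\le\epsilon,\qquad \frac{k\ln m}{m}\le2\epsilon^2.$$

In a $k$-term approximant of $f_\rho$, replace each $g_i$ by a nearest element of $\mathcal N_k$. By (3.2), the approximant moves by at most $2^\gamma bC_2k^{-R}$. As $F_k$ is compact, there is therefore a nonrandom $h\in F_k$ with

$$\|h-f_\rho\|\le(D+2^\gamma bC_2)k^{-r}\le A^{1/2}\epsilon. \tag{3.5}$$

We define $W$ with this $h$. The pair $(k,h)$ competes in the minimization, so

$$\mathcal E_{\mathbf z}(f^A_{\mathbf z})+\frac{An(\mathbf z)\ln m}{m}\le\mathcal E_{\mathbf z}(h)+2A\epsilon^2. \tag{3.6}$$

*Rounding.* For $n\le m$, let $P_n\subset F_n$ consist of the sums in (3.3) whose coefficients are integer multiples of $b/m^2$. Each term can be chosen in at most $(2m^2+1)n^q\le m^{q+3}$ ways, so $|P_n|\le m^{(q+3)n}$. Rounding the coefficients towards zero sends any element of $F_n$ into $P_n$. It moves that element by at most $nbC_1/m^2\le M/m$ in the uniform norm.

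*Summation.* Insert (3.5) and (3.6) into the definition of $W(f^A_{\mathbf z})$, and use $2\lambda A\ge q+4$. This gives the first inequality below. The second follows from rounding and Lemma 2.1(b):

$$\exp\Big(\lambda m\big[\|f^A_{\mathbf z}-f_\rho\|^2-7A\epsilon^2\big]\Big)\le \frac{W(f^A_{\mathbf z})}{m^{(q+4)n(\mathbf z)}}\le2\sum_{n=1}^m\sum_{f\in P_n}\frac{W(f)}{m^{(q+4)n}}. \tag{3.7}$$

By Lemma 2.1(a), the right side has mean at most $2\sum_{n\ge1}m^{-n}\le1$. On the event in (3.4), the left side is at least $\exp(9\lambda Am\eta^2)$. Since $9\lambda>1/(4M^2)$, Markov's inequality gives (3.4). $\square$

**Remark 3.1.** The same lines prove the general theorem of [T2] quoted in [T1] as Theorem 1.3. There the $F_n$ are replaced by compact sets $J_n\subset\mathcal C(X)$ that satisfy (2.1), lie within $L_2(\rho_X)$-distance $A^{1/2}n^{-r}$ of $f_\rho$, and have uniform $\delta$-nets of size at most $(a(1+1/\delta))^nn^{\beta n}$. Take for $P_n$ an $(M/m)$-net in $J_n$. For $m\ge3$ and $n\le m$ we have $|P_n|\le m^{\kappa n}$ with $\kappa=\kappa(a,\beta,M)$. It remains to replace $q+4$ by $\kappa+1$.

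We turn to kernels. Let $\Omega\subset\mathbb R^p$ be compact, and let $K$ be a continuous function on $X\times\Omega$ such that, for some $\alpha>0$,

$$\|K(\cdot,u)-K(\cdot,v)\|_\infty\le C_3|u-v|^\alpha,\qquad |K|\le C_4. \tag{3.8}$$

Divide a cube containing $\Omega$ into $\lfloor n^{1/p}\rfloor^p$ equal cubes, and pick a point of $\Omega$ in each one that meets $\Omega$. These points form a net of radius $Ln^{-1/p}$, where $L$ depends only on $p$ and the diameter of $\Omega$. So $\mathcal K:=\{K(\cdot,u)\}_{u\in\Omega}$ satisfies (3.1) with $C_1=C_4$, $C_2=C_3L^\alpha$ and $\gamma=\alpha/p$. This yields Theorem 3.2 of [T1] in the following form.

**Theorem 3.2.** *If $K$ satisfies (3.8), then Theorem 3.1 holds for $\mathcal S=\mathcal K$ with these constants. In particular, $M=M_1+bC_4$ and $q=Rp/\alpha$.*

## 4. A greedy version of the estimator

Section 4 of [T1] replaces exact minimization over $F_n$ by $n$ steps of the Relaxed Greedy Algorithm. Identify a function with its vector of values at $x_1,\dots,x_m$. Write $y=(y_1,\dots,y_m)$ and $\langle u,v\rangle:=m^{-1}\sum_iu_iv_i$.

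For each $n\le m$, start from $G_0:=0$. For $j=1,\dots,n$, choose $\varphi_j\in\{\pm bg:g\in\mathcal N_n\}$ to maximize $\langle y-G_{j-1},\varphi_j\rangle$, and put

$$G_j:=(1-t_j)G_{j-1}+t_j\varphi_j,\qquad t_j:=\frac2{j+2}.$$

The output $\hat f_n:=G_n$ belongs to $F_n$. The greedy estimator is $\hat f_{n(\mathbf z)}$, where $n(\mathbf z)$ now minimizes $\mathcal E_{\mathbf z}(\hat f_n)+An\ln m/m$. In [T1] its error is bounded with probability $1-m^{-c(M)A}$. Our argument gives exponential confidence.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, if also $r\le1/2$, then the greedy estimator satisfies (3.4).*

*Proof.* Again we may assume $m\ge3$. Take $k$ and $h$ as before, consider the run with $n=k$, and put $a_j:=\mathcal E_{\mathbf z}(G_j)-\mathcal E_{\mathbf z}(h)$. We use the standard recursion for this algorithm (compare [LBW] and [T1]). Since $h$ lies in the convex hull of $\{\pm bg:g\in\mathcal N_k\}$,

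$$2\langle y-G_{j-1},\varphi_j-G_{j-1}\rangle\ge2\langle y-G_{j-1},h-G_{j-1}\rangle\ge a_{j-1}.$$

Expanding $\mathcal E_{\mathbf z}(G_j)$ and using $|\varphi_j-G_{j-1}|\le2M$, we get

$$a_j\le\frac j{j+2}\,a_{j-1}+\frac{16M^2}{(j+2)^2}.$$

Since $a_0\le M^2$, induction gives $a_j\le16M^2/(j+2)$. Now $A\ge64M^2$ and $k^{-1}\le k^{-2r}\le\epsilon^2$, so $a_k\le A\epsilon^2/2$.

Thus the greedy estimator satisfies (3.6) with $\frac52A\epsilon^2$ in place of $2A\epsilon^2$. It therefore satisfies (3.7) with $8$ in place of $7$. Markov's inequality applies as before, because $(16-8)\lambda=1/(4M^2)$. $\square$

## 5. Discussion

We compare the proof of Theorem 3.1 with the other routes to it that we know.

The proof in [T1] rests on the model selection theorem of [T2] and on the volume bound for covering numbers of finite-dimensional balls. Sections 2 and 3 quote neither. The only probabilistic facts they use are (1.1), the product rule for independent variables, and Markov's inequality.

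A second route goes through the uniform relative deviation inequality of Lee, Bartlett and Williamson [LBW]; see [GKKW, Theorem 11.4] and its use in [BCDD]. That inequality allows empirical $L_1$ covering numbers, so it applies more widely than Lemma 2.1. It also requires a substantial symmetrization argument of its own.

The real benchmark is Barron's method [B1], [B2], of which [N] gives an exposition. To obtain Theorem 3.1 from it, one rounds the coefficients and chooses $k$ as we do. One then takes four further steps:

1. Prove or quote the Craig–Bernstein inequality.
2. Apply it to $\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho)$ for every grid function $f$, at a confidence level depending on $f$, and take a union bound.
3. Prove a second deviation bound, in the opposite direction, for $\mathcal E_{\mathbf z}(h)-\mathcal E_{\mathbf z}(f_\rho)$.
4. Intersect the two events and convert the confidence level into $\eta$.

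Here these steps are replaced by the two displays (2.3) and (3.7). The quantity $\mathcal E_{\mathbf z}(f_\rho)$ never appears, and no exceptional event is introduced.

Step 3 can also be avoided by applying Bernstein's inequality to the pair $f,h$, as in [Ma] and [Me]. The difficulty is then that the variance of the loss difference is not controlled by its mean. One must either absorb a square root term or treat hypotheses near to and far from $h$ separately. The term $-3\|h-f_\rho\|^2$ in $W$ removes this difficulty, since it makes $\mathbf E\,W(f)\le1$ true for every $f$.

The shorter proof also gives a little more than the statement in [T1]. The constants are explicit, the range of $\eta$ starts at $\epsilon$ instead of $A^{1/2}\epsilon$, and the exponent gains a factor $A$. It does not remove the logarithm from the rate, or the restriction $r\le1/2$ for the greedy estimator.
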